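# A short proof and a correction of the characterization of totally ordered minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brumelle, Granot and Liu gave a condition on parallel arcs, stated to be necessary and sufficient for every member of a class of positive parametric capacity functions to have a totally ordered selection of minimum cuts. We give a short, self-contained proof that their condition is sufficient in every directed network, including the claim that totally ordered sub-selections can be extended. The condition as printed is not necessary in general, as a network with seven nodes shows. When there are at least two parameter values, we prove that it is necessary in acyclic networks, and that it becomes necessary and sufficient in all networks when imposed on one bypass at a time.

*MSC:* 90C31; 90C27; 90C35

*Keywords:* Parametric maximum flow; Minimum cut; Ordered optimal solutions; Uncrossing

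## 1. Introduction

This note deals with the question of when the minimum cuts of a parametric network can be chosen to form a chain. Gallo, Grigoriadis and Tarjan [5] showed that they can if the capacities of arcs leaving the source increase with the parameter, those of arcs entering the sink decrease, and all others are fixed. Arai, Ueno and Kajitani [1] obtained a chain, no longer traversed monotonically, when the arcs at one inner node have increasing capacities. Brumelle, Granot and Liu (BGL) [3], building on Liu's thesis [7], placed both results in a family of classes described by which arcs may vary and in which relative directions. Their main result, Theorem 12, has two parts:

- Every capacity function in such a class has a totally ordered selection of minimum cuts if and only if their Condition II holds.
- Under Condition II, every totally ordered sub-selection can be extended to a totally ordered selection.

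Our aim is to give a simpler proof. The proof in [3] develops kernels and closure operators for node sets, analyses four cases, adds eight auxiliary inequalities, and establishes necessity through four separate constructions. Here sufficiency rests on one application of submodularity, to the pointwise minimum of two capacity functions. Necessity rests on a single construction.

One part of the printed statement cannot be proved, because it is false: Condition II is not necessary in every network (Example 8). The defect is a misplaced quantifier. Condition II asks that one alternative hold for all bypasses between two arcs, whereas it is enough that each bypass satisfy some alternative. We call the weaker requirement Condition II\*, and show that it is necessary and sufficient in every network (Theorem 6). The sufficiency and extension claims of BGL follow in full, and so does their necessity claim for acyclic networks (Corollary 7). Capacities are positive throughout, as in [3], and necessity presupposes at least two parameter values.

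Several ideas come from earlier work. The exchange property for intersections and unions appears in [1] and [3]. BGL introduced the plan of trying both exchanges and extracting two parallel arcs if both fail, as well as the use of tiny capacities outside a bypass. The sets of first and last arcs in Lemma 4 are modelled on the meet and join of cuts due to Escalante [4] (see also [2]); they replace the sets $S_{X\cap Y}$ and $T_{X\cup Y}$ of [3]. Lemma 1 is a standard uncrossing argument. For monotone selections see Topkis [9], for later classes with nested cuts see Granot, McCormick, Queyranne and Tardella [6], and for a survey see [8]. We know of no earlier simplification or correction of the BGL theorem. No result from these works is used in the proofs.

Section 2 reduces the extension of selections to an exchange property. Section 3 shows that a failed exchange produces a certain path. Section 4 proves the characterization and compares it with the printed one.

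## 2. Totally ordered selections

Let $G(N,A)$ be a finite directed network with source $s$ and sink $t$. All paths are directed and simple. A *cut* is a node set $X$ with $s\in X$ and $t\notin X$, and $\delta(X)$ is the set of arcs leaving it. Cuts are ordered by inclusion. A *capacity function* $c$ assigns a positive real number to each arc. We write $c(B)=\sum_{e\in B}c(e)$ for $B\subseteq A$, and a cut is *minimum* for $c$ if it minimizes $c(\delta(X))$.

A *parametric capacity function* is a family $(c_\lambda)_{\lambda\in\Lambda}$ of capacity functions, indexed by an arbitrary set $\Lambda$. A *sub-selection* assigns a minimum cut for $c_\lambda$ to each $\lambda$ in some $\Lambda_0\subseteq\Lambda$. It is a *selection* if $\Lambda_0=\Lambda$, and it is *totally ordered* if its cuts form a chain. We need only a one-sided form of Condition I of [3].

**Condition I.** *Whenever $X$ is minimum for $c_\lambda$ and $Y$ is minimum for $c_\mu$, at least one of $X\cap Y$ and $X\cup Y$ is minimum for $c_\mu$.*

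**Lemma 1.** *Under Condition I, every totally ordered sub-selection extends to a totally ordered selection.*

**Proof.** Among the finitely many cuts that are minimum for some parameter value, take a maximal chain $\mathscr C$ containing the cuts of the sub-selection. It suffices to show that $\mathscr C$ contains a minimum cut for each $c_\mu$. Choose a minimum cut $Y$ for $c_\mu$ that is comparable with as many members of $\mathscr C$ as possible.

Suppose that some $X\in\mathscr C$ is incomparable with $Y$. If $Z\in\mathscr C$ is comparable with $Y$, then it is comparable with both $X$ and $Y$ and cannot lie between them. So $Z\subseteq X\cap Y$ or $Z\supseteq X\cup Y$. Thus $X\cap Y$ and $X\cup Y$ are comparable with every such $Z$, and also with $X$. One of them is minimum for $c_\mu$, contrary to the choice of $Y$. Hence $Y$ is comparable with all of $\mathscr C$, and $Y\in\mathscr C$ by maximality. □

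## 3. Parallel arcs and a path lemma

The following notions are those of [3], apart from the term "private".

**Definition 2.** A *bypass* between arcs $e=(i,j)$ and $f=(k,l)$ is a pair of $s$–$t$ paths $P=\langle p_1,e,p_3\rangle$ and $Q=\langle p_2,f,p_4\rangle$ such that $p_1$ and $p_4$ have no common node, and neither do $p_2$ and $p_3$. Two arcs are *parallel* if there is a bypass between them. In a given bypass, an end of $e$ is *private* if it is not on $Q$, and an end of $f$ is *private* if it is not on $P$. Each of two parallel arcs is a *front arc* with respect to the other if its tail is private in no bypass between them, and a *back arc* if its head is private in no such bypass.¹

For an end $x$ of an arc $e$, put $\varepsilon(e,x)=1$ if $x$ is the head and $\varepsilon(e,x)=-1$ if $x$ is the tail. We first record two elementary facts.

**Lemma 3.** *Let $X$ be a minimum cut for $c$.*

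(i) *If $B\subseteq A$ meets every $s$–$t$ path, then $c(B)\ge c(\delta(X))$.*

(ii) *If $(i,j)\in\delta(X)$, there is a path from $s$ to $i$ inside $X$ and a path from $j$ to $t$ outside $X$.*

**Proof.** The nodes reachable from $s$ without using $B$ form a cut $Z$ with $\delta(Z)\subseteq B$, which gives (i). By (i) and positivity, some $s$–$t$ path avoids $\delta(X)\setminus\{(i,j)\}$. This path leaves $X$ exactly once, through $(i,j)$, which gives (ii). □

The next lemma is the main step. It holds for any two capacity functions.

**Lemma 4.** *Let $X$ be minimum for $c$, let $Y$ be minimum for $c'$, and put $d=c'-c$. At least one of the following holds.*

(i) *$X\cap Y$ is minimum for $c$, and $X\cup Y$ is minimum for $c'$.*

(ii) *There are an $s$–$t$ path $P$, an arc $e$ of $P$ and an end $x\in X\setminus Y$ of $e$ such that $\varepsilon(e,x)\,d(e)<0$, all nodes of $P$ before $x$ are in $X$, and all nodes of $P$ after $x$ are outside $Y$.*

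**Proof.** From each $s$–$t$ path, put into $M$ its first arc leaving $X\cap Y$, and put into $J$ its last arc leaving $X\cup Y$. Then $M\subseteq\delta(X\cap Y)$ and $J\subseteq\delta(X\cup Y)$, and both sets meet every $s$–$t$ path.

Suppose that some $e\in M\setminus\delta(X)$ has $d(e)<0$. Its head $x$ is in $X\setminus Y$, so $e\in\delta(Y)$. Go from $s$ to the tail of $e$ inside $X\cap Y$, as the definition of $M$ allows. Traverse $e$, and continue to $t$ outside $Y$ by Lemma 3(ii). This gives (ii).

Symmetrically, suppose that some $e\in J\setminus\delta(Y)$ has $d(e)>0$. Its tail $x$ is in $X\setminus Y$, so $e\in\delta(X)$. Go from $s$ to $x$ inside $X$, traverse $e$, and continue to $t$ outside $X\cup Y$. Again (ii) holds.

Otherwise, let $m=\min(c,c')$, taken arc by arc. The nonnegative function $c-m$ vanishes on $M\setminus\delta(X)$, and the nonnegative function $c'-m$ vanishes on $J\setminus\delta(Y)$. Hence

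$$(c-m)(M)+(c'-m)(J)\le (c-m)(\delta(X))+(c'-m)(\delta(Y)). \tag{1}$$

Moreover,

$$m(M)+m(J)\le m(\delta(X\cap Y))+m(\delta(X\cup Y))\le m(\delta(X))+m(\delta(Y)). \tag{2}$$

The last step is submodularity: no arc is counted more often in the middle than on the right. Adding (1) and (2) gives

$$c(M)+c'(J)\le c(\delta(X))+c'(\delta(Y)).$$

By Lemma 3(i), it follows that $c(M)=c(\delta(X))$ and $c'(J)=c'(\delta(Y))$, and that equality holds throughout (2). Since $m>0$, we get $M=\delta(X\cap Y)$ and $J=\delta(X\cup Y)$. This proves (i). □

¹ In [3], $e$ is a front arc if in every bypass $i$ is the last common node of $p_1$ and $p_2$. Since $p_1$ ends at $i$ and is disjoint from $p_4$, this says that $i$ is always on $Q$. Reading "last" along $p_2$ changes nothing: if $p_2$ met $p_1$ again after $i$, a shortcut through the last such node would give a bypass with $i$ off $Q$. Back arcs are symmetric.

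## 4. Ordered selections of minimum cuts

Fix a set $A_v\subseteq A$ of variable arcs and disjoint subsets $A_v^+,A_v^-\subseteq A_v$.² Let $\sigma(e)$ be $1$ on $A_v^+$, $-1$ on $A_v^-$, and $0$ elsewhere.

The BGL class $\mathscr F=\mathscr F(A_v,A_v^+,A_v^-)$ consists of the parametric capacity functions that are constant outside $A_v$, change in a common direction within each of $A_v^+$ and $A_v^-$, and change in opposite directions between these two sets. In formulas, every difference $d=c_\mu-c_\lambda$ vanishes outside $A_v$ and satisfies

$$\sigma(e)\,\sigma(f)\,d(e)\,d(f)\ge 0\qquad\text{for all } e,f\in A. \tag{3}$$

**Condition II** (BGL). *Every two parallel arcs of $A_v$ satisfy at least one of the following.*

(a) *Both are front arcs or both are back arcs, and both lie in $A_v^+$ or both lie in $A_v^-$.*

(b) *One is a front arc and the other a back arc, and one lies in $A_v^+$ and the other in $A_v^-$.*

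(c) *One of them is both a front arc and a back arc.*

**Condition II\*.** *Every bypass between two arcs of $A_v$ satisfies one of* (a)–(c), *where "front" now means that the tail is not private in this bypass, and "back" that the head is not private in this bypass.*

The three alternatives amount to one rule about signs. Give the end $x$ of $e$ the *sign* $\varepsilon(e,x)\sigma(e)$. An end of $e$ and an end of $f$ *clash* if the product of their signs is at most $0$.

**Lemma 5.** *Condition II\* fails if and only if, in some bypass between arcs $e,f\in A_v$, a private end of $e$ clashes with a private end of $f$. Condition II fails if and only if the same occurs with the two ends allowed to be private in different bypasses between $e$ and $f$. In particular, Condition II implies Condition II\*.*

**Proof.** For II\*, mark the ends that are private in the given bypass. For II, mark those that are private in some bypass between $e$ and $f$. In both cases "front" means that the tail is unmarked, and "back" that the head is unmarked.

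Alternative (c) says that one arc has no marked end, and then no marked ends clash. If both arcs have marked ends, the absence of a clash means that all marked ends have the same nonzero sign. Equivalently, each arc has exactly one marked end, and one of two things holds. Either these are two heads or two tails and $\sigma(e)=\sigma(f)\ne0$, which is (a). Or they are a head and a tail and $\sigma(e)=-\sigma(f)\neq0$, which is (b). □

**Theorem 6.** *For any network and any class $\mathscr F$, each of the following statements implies the next. If $|\Lambda|\ge2$, they are equivalent.*

(i) *Condition II\* holds.*

(ii) *For every member of $\mathscr F$, every totally ordered sub-selection of minimum cuts extends to a totally ordered selection.*

(iii) *Every member of $\mathscr F$ has a totally ordered selection of minimum cuts.*

**Proof.** (i) ⇒ (ii). By Lemma 1, it suffices to verify Condition I. Let $X$ be minimum for $c_\lambda$ and $Y$ for $c_\mu$, and suppose that neither $X\cap Y$ nor $X\cup Y$ is minimum for $c_\mu$. Put $d=c_\mu-c_\lambda$. Apply Lemma 4 twice, the second time with $(X,c_\lambda)$ and $(Y,c_\mu)$ interchanged. We obtain $P,e,x$ and $Q,f,y$ with

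$$x\in X\setminus Y,\qquad y\in Y\setminus X,\qquad \varepsilon(e,x)\,d(e)<0<\varepsilon(f,y)\,d(f). \tag{4}$$

In particular, $e,f\in A_v$. Write $P=\langle p_1,e,p_3\rangle$ and $Q=\langle p_2,f,p_4\rangle$. By Lemma 4(ii),

$$p_1\text{ is inside }X,\qquad p_4\text{ is outside }X,\qquad p_2\text{ is inside }Y,\qquad p_3\text{ is outside }Y.$$

So $(P,Q)$ is a bypass. Also $Q$ avoids $X\setminus Y$ and $P$ avoids $Y\setminus X$, so $x$ and $y$ are private. By (4), $\varepsilon(e,x)\varepsilon(f,y)d(e)d(f)<0$. Multiplying this by (3) shows that $x$ and $y$ clash, contrary to (i) and Lemma 5.

(ii) ⇒ (iii). Extend the empty sub-selection.

(iii) ⇒ (i), for $|\Lambda|\ge2$. Suppose that a bypass $(P,Q)$ between $e,f\in A_v$ has clashing private ends $x$ of $e$ and $y$ of $f$. Being private, $x$ and $y$ differ from $s$ and $t$. Let $e'$ be the other arc of $P$ at $x$, and $f'$ the other arc of $Q$ at $y$. Then $e,e'$ are not on $Q$, and $f,f'$ are not on $P$.

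Let $S$ consist of the nodes before $x$ on $P$ or before $y$ on $Q$. Let $T$ consist of the nodes after $x$ on $P$ or after $y$ on $Q$. Since $S$ lies in $p_1\cup p_2$ and $T$ lies in $p_3\cup p_4$, and since $x,y$ are private, the sets $S$, $T$, $\{x\}$, $\{y\}$ are pairwise disjoint.

For $\theta=\pm1$, define

$$c^\theta(e)=2+\theta\,\varepsilon(e,x),\qquad c^\theta(f)=2-\theta\,\varepsilon(f,y),\qquad c^\theta(e')=c^\theta(f')=2.$$

Give the other arcs of $P$ and $Q$ capacity $5$. Give all remaining arcs capacity $1/|A|$, so that their total is less than $1$. Use $c^{1}$ at one parameter value and $c^{-1}$ at all the others. Only $e$ and $f$ vary, and every nonzero difference $d$ has $d(e)d(f)=-4\,\varepsilon(e,x)\varepsilon(f,y)$. Since $x$ and $y$ clash, (3) holds, so we have a member of $\mathscr F$.

Under $c^1$, the arc of $P$ leaving $x$ is cheaper by $1$ than the arc entering $x$, and the arc of $Q$ entering $y$ is cheaper by $1$ than the arc leaving $y$. Let $\kappa\le4$ be the total capacity of the two cheaper arcs. They are the only arcs of $P$ and $Q$ that leave $S\cup\{x\}$, so a minimum cut $Z$ has capacity less than $\kappa+1\le5$.

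Hence no arc of capacity $5$ leaves $Z$, which forces $S\subseteq Z$ and $T\cap Z=\emptyset$. So $\delta(Z)$ contains one of $e,e'$ and one of $f,f'$, and both must be the cheaper ones. Thus every minimum cut for $c^1$ contains $x$ but not $y$. Symmetrically, every minimum cut for $c^{-1}$ contains $y$ but not $x$. No selection is totally ordered. □

We now return to the condition as printed.

**Corollary 7.** *In every network, Condition II implies statements* (ii) *and* (iii) *of Theorem 6. If $G$ is acyclic and $|\Lambda|\ge2$, it is equivalent to each of them.*

**Proof.** The first claim follows from Lemma 5 and Theorem 6. For the second, we show that in an acyclic network Condition II\* fails whenever Condition II does. By Lemma 5, take arcs $e,f\in A_v$ with clashing ends $x,y$, each private in some bypass. If either end is private in every bypass between $e$ and $f$, then some bypass has both private, and we are done. So assume that neither is.

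Fix a topological order. The tail of one arc can lie on the other path only at or before the other arc's tail. So if the two tails differ, the later one is private in every bypass. Likewise, if the two heads differ, the earlier one is private in every bypass. A shared end is never private.

Consequently, one of $x,y$ is the earlier tail and the other is the later head. The remaining ends of $e$ and $f$ are then the later tail and the earlier head, and these are private in every bypass. They also clash, since passing to the other end of an arc reverses the sign. □

Acyclicity cannot simply be dropped.

**Example 8.** Take the nodes $s,a,b,i,k,j,t$, the variable arcs $e=(i,j)$ and $f=(k,j)$, and the constant arcs

$$(s,a),\ (s,b),\ (a,i),\ (b,k),\ (i,k),\ (k,i),\ (j,a),\ (j,b),\ (a,t),\ (b,t).$$

Let $A_v=\{e,f\}$ and $A_v^+=A_v^-=\emptyset$. In a bypass between $e$ and $f$, the second node of $p_1$ is $a$ or $b$, and the second node of $p_3$ is the other one. Then $p_2$ must avoid the latter and $p_4$ the former, which leaves exactly two bypasses:

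| $P$ | $Q$ | Private ends |
|---|---|---|
| $\langle s,a,i,j,b,t\rangle$ | $\langle s,a,i,k,j,b,t\rangle$ | only $k$ |
| $\langle s,b,k,i,j,a,t\rangle$ | $\langle s,b,k,j,a,t\rangle$ | only $i$ |

In each bypass one arc has no private end, so Condition II\* holds. By Theorem 6, every member of $\mathscr F$ has a totally ordered selection of minimum cuts.

Yet each tail is private in some bypass, so neither arc is a front arc, and (b) and (c) fail. Alternative (a) fails because $A_v^+$ and $A_v^-$ are empty. Thus Condition II does not hold.

The necessity argument in [3] fixes one bypass and treats it as a witness to the failure of Condition II. In Example 8, no single bypass is such a witness. The example also refutes the "only if" part of Corollary 13 of [3], which concerns unrestricted directions of change. Its correct form is as follows.

**Corollary 9.** *Let $|\Lambda|\ge2$. Every member of $\mathscr F(A_v,\emptyset,\emptyset)$ has a totally ordered selection of minimum cuts if and only if, in every bypass between two arcs of $A_v$, one of the two arcs has no private end.*

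**Proof.** Alternatives (a) and (b) are impossible, so Condition II\* reduces to (c). Apply Theorem 6. □

Corollaries 14 and 15 of [3] use only the sufficiency of Condition II and are not affected by the correction.

² Disjointness is not stated explicitly in [3]. An arc in both sets would be forced to have constant capacity. It can be removed from all three sets without changing the class or destroying Condition II.

## References

[1] T. Arai, S. Ueno, Y. Kajitani, Generalization of a theorem on the parametric maximum flow problem, Discrete Appl. Math. 41 (1993) 69–74.

[2] M. de Berg, A. López Martínez, F. Spieksma, Finding diverse minimum s-t cuts, arXiv:2303.07290.

[3] S. Brumelle, D. Granot, L. Liu, Ordered optimal solutions and parametric minimum cut problems, Discrete Optim. 2 (2005) 123–134.

[4] F. Escalante, Schnittverbände in Graphen, Abh. Math. Sem. Univ. Hamburg 38 (1972) 199–220.

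[5] G. Gallo, M.D. Grigoriadis, R.E. Tarjan, A fast parametric maximum flow algorithm and applications, SIAM J. Comput. 18 (1989) 30–55.

[6] F. Granot, S.T. McCormick, M. Queyranne, F. Tardella, Structural and algorithmic properties for parametric minimum cuts, Math. Program. 135 (2012) 337–367.

[7] L. Liu, Ordered optimal solutions and applications, Ph.D. Thesis, The University of British Columbia, 1996.

[8] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544.

[9] D.M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.
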